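# OPTIMAL TAILS FOR CHANGE-POINT ESTIMATORS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz regression function with one jump of size $\Delta$ is observed at $n$ equidistant points with i.i.d. errors. We study how fast the limiting probability of missing the jump by more than $x$ units can decrease in $x$. For errors of variance $\sigma^2$ and jumps with $n^{-1/4}\ll\Delta\to0$, the unit is $\sigma^2/(n\Delta^2)$, and the usual rate-optimal estimators have tails of order $x^{-3/2}e^{-x/8}$. A one-sided kernel that vanishes linearly at the origin, tuned to $x$, achieves $O(x^{-1/2}e^{-x/4})$. An average over unbalanced one-sided contrasts, which does not depend on $x$, achieves at most $(2/\pi+o(1))e^{-x/4}$. For normal errors the first order is best possible, and the constant $2/\pi$ is best possible among estimators not depending on $x$. For a fixed jump, in units of $1/n$, the best tail for such estimators is of order $\rho^{2x}$, where $\rho>0$ is the Hellinger affinity between the error law and its shift by $\Delta$. One estimator attains this order for every error law, without knowing that law.

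*AMS subject classifications.* Primary 62G05; secondary 62G20, 60F10.

*Key words and phrases.* Change-point, confidence interval, Hellinger affinity, large deviations, minimax bound, one-sided kernel.

## 1. Introduction

Müller (1992) located a jump in a regression curve by maximizing the difference between a right and a left kernel smoother. His limit theorem requires kernels that vanish at the origin. If the kernel $K$ vanishes there linearly and the bandwidth is $b$, the estimator is asymptotically normal with variance

$$\frac{2\sigma^2 b}{n\Delta^2}\,\frac{\int K'(v)^2\,dv}{K'(0)^2}. \tag{1.1}$$

This falls short of the optimal rate $1/n$ of Korostelev (1987). That rate was reached by Loader (1996) with kernels satisfying $K(0)>0$, and by Müller and Song (1997) and Gijbels, Hall and Kneip (1999) with two-stage methods. These estimators behave locally like least squares.

Rates do not settle which estimator gives the shorter confidence interval, since a normal limit has lighter tails than the least squares limit. Put $u=\sigma^2/(n\Delta^2)$. Suppose that the kernel weights rise linearly over the first $hu$ of the window and then vary slowly. A formal use of (1.1) gives the variance $2hu^2$, and hence a probability of about $e^{-h/4}$ for an error exceeding $hu$. For least squares this probability is about $e^{-h/8}$. The calculation is only heuristic, but it raises two questions. Can vanishing kernels really halve the length of intervals at high confidence? And can a single estimator do so at all high levels at once?

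For known distributions and a prescribed tolerance, logarithmic minimax bounds belong to the large-deviation theory of Puhalskii and Spokoiny (1998). We do not claim the exponent $1/4$ at one tolerance as new. The idea of building an estimator from tests between the two ends of the desired interval appears in Huber (1968). Yadav, Cadir, Shkel and Gastpar (2026) give finite-sample bounds for parametric change-point problems, including lower bounds in terms of Chernoff information. Efficiency for a fixed loss function is treated by Ibragimov and Has'minskii (1981), Rubin and Song (1995) and, for unknown distributions, Ritov (1990). The distinction between estimators that do and do not depend on the confidence level was emphasized for means by Devroye, Lerasle, Lugosi and Oliveira (2016). To our knowledge, the best tail attainable by a single change-point estimator has not been determined, even for known distributions.

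The model is

$$\text{(M1)}\qquad y_i=g(t_i)+\varepsilon_i,\qquad t_i=(i-\tfrac12)/n,\quad 1\le i\le n,$$

with i.i.d. errors whose law does not depend on $n$, and

$$\text{(M2)}\qquad g=f+\Delta1_{[\tau,1]},\qquad \Delta>0,\quad \tau\in Q_0.$$

Here $f$ is a fixed Lipschitz function, and $Q_0$ is a nondegenerate closed interval in the interior of a closed interval $Q\subset(0,1)$. Given a unit $u$, the *tail function* of a sequence of estimators $T_n$ is

$$R(x)=\limsup_{n\to\infty}\ \sup_{\tau\in Q_0}P(|T_n-\tau|>xu). \tag{1.2}$$

The main results are the exact optimal tail for small jumps and normal errors (Theorem 3.3), and its order for fixed jumps and arbitrary errors (Theorems 4.1 and 4.2). Section 2 defines the kernel estimators. Small jumps are treated in Section 3 and fixed jumps in Section 4. Section 5 discusses the results, and Sections 6 and 7 contain the proofs.

## 2. One-sided kernels, ramps and unbalanced contrasts

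Let $\bar y(t)=y_i$ for $(i-1)/n<t\le i/n$. The one-sided smoothers of Müller (1992) can be written as

$$\hat g_\pm(t)=\int_0^1K(v)\,\bar y(t\pm bv)\,dv.$$

We start from a kernel that is zero outside $[0,1]$ and satisfies

$$\text{(K)}\qquad K\in\mathscr C^2([0,1]),\quad \int_0^1K=1,\quad K(0)>0=K(1),\quad \int_0^vK>0\ \text{ for }0<v\le1.$$

Examples are $2(1-v)$ and $6(1-v)(1-2v)$. Ties among maximizers are resolved by taking the smallest. Define

$$\hat\tau=\arg\max_{t\in Q}\{\hat g_+(t)-\hat g_-(t)\},\qquad \hat\Delta=\hat g_+(\hat\tau)-\hat g_-(\hat\tau),$$

and put $\hat\sigma^2=(2n)^{-1}\sum(y_{i+1}-y_i)^2$ and $\hat u=\hat\sigma^2/(n\hat\Delta^2)$.

For $h>0$ and $a=h\hat u$, the *ramp estimator* is

$$\hat\tau^{(h)}=\arg\max_{t\in Q}\int_{t-a}^{t+a}\{\hat g_+(s)-\hat g_-(s)\}\,ds. \tag{2.1}$$

It again maximizes a difference of one-sided smoothers. Indeed, if $\Lambda$ is the odd extension of $K$, the criterion is proportional to that difference for the kernel

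$$K_a(v)=\frac b{2a}\int_{v-a/b}^{v+a/b}\Lambda(z)\,dz,\qquad v\ge0.$$

For small $a/b$ this kernel vanishes linearly at the origin, as in (1.1), but its shape depends on $n$ and $h$.

To remove the dependence on $h$, we give the two smoothers unequal weights:

$$D_w(t)=w\hat g_+(t)-(1-w)\hat g_-(t),\qquad \tfrac14\le w\le\tfrac34.$$

For a noiseless step, the planar curve $(\hat g_-(t),\hat g_+(t))$ has a corner at the jump, and every $D_w$ is maximal there. With $\mathcal I=[\hat\tau-b,\hat\tau+b]$, define

$$\bar\tau=2\int_{1/4}^{3/4}\arg\max_{t\in\mathcal I}D_w(t)\,dw. \tag{2.2}$$

A smoothed version is

$$\tau^*=2\int_{1/4}^{3/4}\frac{\int_{\mathcal I}t\,e^{\hat\lambda D_w(t)}dt}{\int_{\mathcal I}e^{\hat\lambda D_w(t)}dt}\,dw,\qquad \hat\lambda=\frac{nb\hat\Delta}{\hat\sigma^2K(0)}. \tag{2.3}$$

## 3. Weak convergence and optimal tails for small jumps

Throughout this section $u=\sigma^2/(n\Delta^2)$, and we assume (M1), (M2), (K) and

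$$\text{(S)}\qquad E\varepsilon_i=0,\quad 0<E\varepsilon_i^2=\sigma^2<\infty,\quad \Delta\to0,\quad b/\Delta\to0,\quad n^{1/2}b\Delta\to\infty.$$

Such bandwidths exist when $n^{1/4}\Delta\to\infty$. Let $W$ be a two-sided standard Brownian motion, and put

$$Z(s)=W(s)-\tfrac12|s|,\qquad M(c)=\sup_s\{Z(s)+cs\},\qquad J(c)=\int_{\mathbb R}e^{Z(s)+cs}ds.$$

**Theorem 3.1.** *Along any sequence of values $\tau\in Q_0$, the errors of $\hat\tau$, $\hat\tau^{(h)}$, $\bar\tau$ and $\tau^*$, divided by $u$, converge in distribution respectively to*

$$\xi_0=\arg\max Z,\qquad \xi_h=\arg\max_t\int_{t-h}^{t+h}Z(s)\,ds,$$

$$\bar\xi=2\{M(\tfrac14)-M(-\tfrac14)\},\qquad \xi^*=2\log\{J(\tfrac14)/J(-\tfrac14)\}.$$

The limit $\xi_0$ is the familiar one for least squares. Its density is $\frac32e^{|x|}\Phi(-\frac32|x|^{1/2})-\frac12\Phi(-\frac12|x|^{1/2})$, where $\Phi$ is the standard normal distribution function [Bhattacharya and Brockwell (1976); Yao (1987)]. Hence $\hat\tau$ has

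$$R(x)\asymp x^{-3/2}e^{-x/8}.$$

The maximizer of a single tilted process $Z(s)+cs$ was studied by Stryhn (1996).

The next result confirms the heuristic of Section 1, including the polynomial factor of the normal tail.

**Theorem 3.2.** (a) *There is an absolute constant $C$ such that the tail function of $\hat\tau^{(h)}$ satisfies*

$$R(h)\le Ch^{-1/2}e^{-h/4}\qquad\text{for every }h>0.$$

(b) *If the errors are normal, every sequence of estimators satisfies $R(h)\ge\Phi(-\sqrt{h/2})$. This bound is asymptotic to $(\pi h)^{-1/2}e^{-h/4}$ as $h\to\infty$.*

Part (b) is the standard two-point bound. In part (a) the estimator changes with the tolerance. A single estimator can keep the exponent $1/4$, but for normal errors it must give up the factor $x^{-1/2}$.

**Theorem 3.3.** (a) *The tail function of $\bar\tau$ satisfies*

$$R(x)\le e^{-x/4}\ \text{ for all }x>0,\qquad \limsup_{x\to\infty}e^{x/4}R(x)\le\frac23.$$

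(b) *The tail function of $\tau^*$ satisfies $\limsup_{x\to\infty}e^{x/4}R(x)\le2/\pi$.*

(c) *If the errors are normal, every sequence of estimators, even one using $f$, $\Delta$ and $\sigma$, satisfies*

$$\limsup_{x\to\infty}e^{x/4}R(x)\ge\frac2\pi.$$

Since $\hat u/u\to_P1$, part (a) yields an explicit interval.

**Corollary 3.1.** *For $0<\alpha<1$, the interval*

$$\bar\tau\pm\frac{4\hat\sigma^2\log(1/\alpha)}{n\hat\Delta^2} \tag{3.1}$$

*has asymptotic coverage at least $1-\alpha$, uniformly in $\tau\in Q_0$.*

## 4. Fixed jumps with unknown error distribution

Now let $\Delta$ be fixed and take $u=1/n$. We assume only (M1) and (M2). The error law needs neither moments nor a Lebesgue density. Let $p$ and $q$ be densities of $\varepsilon_1$ and $\varepsilon_1+\Delta$ with respect to a common dominating measure, and put

$$\rho=\int\sqrt{pq}.$$

No probability law is invariant under a nonzero shift, so $\rho<1$. For normal errors, $\rho^2=e^{-\Delta^2/(4\sigma^2)}$.

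We apply one-sided smoothers to bounded functions of the data. Fix $0<\gamma<1$, and let $\ell=\lfloor n^\gamma\rfloor$ and $m=\lceil\log n\rceil$. Let $\chi_j$, $|j|\le m^2$, be the hat functions of linear interpolation on the grid $\{j/m\}$, extended as constants outside $[-m,m]$. Put

$$\kappa_j=\Big(1-\frac1m\Big)\chi_j+\frac1{m(2m^2+1)},$$

so that

$$\sum_j\kappa_j=1,\qquad \kappa_j\ge\frac1{3m^3},\qquad \sum_j|\kappa_j(y)-\kappa_j(y')|\le2m|y-y'|. \tag{4.1}$$

Let $\hat p_j(k)$ and $\hat q_j(k)$ be the averages of $\kappa_j(y_i)$ over $k-\ell<i\le k$ and over $k<i\le k+\ell$, respectively.

In a first step, let $\tilde k$ maximize $\sum_j|\hat q_j(k)-\hat p_j(k)|$ over integers $k\in nQ$. Set $\hat p_j=\hat p_j(\tilde k-\ell)$, $\hat q_j=\hat q_j(\tilde k+\ell)$, and

$$\hat\phi(y)=\frac12\sum_j\kappa_j(y)\log\frac{\hat p_j}{\hat q_j},\qquad \hat c=\max\Big\{-\log\sum_j\sqrt{\hat p_j\hat q_j}-\frac1m,\ \frac1m\Big\}.$$

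In a second step, let $H(k)=\sum_{i\le k}\hat\phi(y_i)$ and define

$$\check\tau=\frac1{2n\hat c}\Big[\max_{|k-\tilde k|\le\ell}\{H(k)+\hat ck\}-\max_{|k-\tilde k|\le\ell}\{H(k)-\hat ck\}\Big]. \tag{4.2}$$

In analogy with (2.2), $n\check\tau$ is the average over $|c|\le\hat c$ of the maximizers of $H(k)+ck$.

**Theorem 4.1.** *For every $f$, $\Delta$ and error law there are numbers $r_n\to\rho$ such that, for all sufficiently large $n$ and all $x\ge0$,*

$$\sup_{\tau\in Q_0}P\big(n|\check\tau-\tau|>x+\tfrac12\big)\le2r_n^{2x}+\exp(-n^\gamma/\log^{11}n). \tag{4.3}$$

*In particular, $R(x)\le2\rho^{2x-1}$ for $x>\frac12$. For $0<\alpha<1$, the interval*

$$\check\tau\pm\frac1n\Big\{\frac12+\frac{\log(2/\alpha)}{2\hat c}\Big\}$$

*has asymptotic coverage at least $1-\alpha$, uniformly in $\tau\in Q_0$.*

The order $\rho^{2x}$ cannot be improved, even by a factor tending slowly to zero.

**Theorem 4.2.** *If $\rho>0$, every sequence of estimators, even one using $f$, $\Delta$ and the error law, satisfies*

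$$\limsup_{x\to\infty}\rho^{-2x}R(x)>0.$$

Under the error assumption of Müller (1992), Theorem 4.1 gives an exponential bound involving only the variance.

**Corollary 4.1.** *If the errors have mean zero and variance $\sigma^2\in(0,\infty)$, the tail function of $\check\tau$ satisfies*

$$R(x)\le2\Big(1+\frac{\Delta^2}{4\sigma^2}\Big)^{-(x-1/2)},\qquad x>\tfrac12.$$

## 5. Discussion

In the setting of Section 3, an interval centered at $\hat\tau$ needs a half-length of $(8+o(1))\log(1/\alpha)$ units as $\alpha\to0$. The interval (3.1) uses $4\log(1/\alpha)$. It is based on an upper bound and is therefore conservative. At 95% it is longer than the least squares interval (11.98 units against 11.03), and at 99% it is already shorter (18.42 against 19.77). A ramp tuned to $\alpha$ needs only

$$4\log(1/\alpha)-2\log\log(1/\alpha)+O(1)$$

units, which for normal errors is optimal up to the bounded term. These comparisons concern intervals of asymptotically nonrandom length.

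For fixed jumps with $\rho>0$, let $\beta=-\log\rho$ and let $C_*=-\inf_{0<s<1}\log\int p^sq^{1-s}$ be the Chernoff information. By concavity, $\beta\le C_*\le2\beta$, and $C_*=\beta$ for symmetric errors. The Chernoff bound for maximum likelihood has exponent $C_*$, while the two-point lower bound has exponent $2C_*$. Theorems 4.1 and 4.2 show that the best exponent for a single estimator is $2\beta$. When $C_*>\beta$, no single estimator reaches the two-point exponent.

We have not determined the best constant in front of $\rho^{2x}$, nor whether the maximizer of one kernel contrast can improve on the exponent $1/8$ at all levels simultaneously. Jumps in derivatives are not covered.

## 6. Auxiliary results and proofs for Section 3

Let $k_0=\#\{i:t_i<\tau\}$ and $\tau_n=k_0/n$. Then $|\tau_n-\tau|\le1/(2n)$, and

$$\bar y=\bar f+\Delta1_{(\tau_n,1]}+\bar\varepsilon,$$

where $\bar f$ and $\bar\varepsilon$ are the corresponding step functions. The letter $C$ denotes constants that may change from line to line.

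**Proof of Theorem 3.1.** Kolmogorov's inequality gives $\sup_t|\int_0^t\bar\varepsilon|=O_p(n^{-1/2})$. By partial integration, any one-sided smoother of $\bar\varepsilon$ with a kernel in $\mathscr C^1([0,1])$ is therefore uniformly $O_p(n^{-1/2}b^{-1})=o_p(\Delta)$. If the kernel has integral one, the smoother of $\bar f$ differs from $\bar f$ by $O(b)=o(\Delta)$. Thus, uniformly in a neighborhood of $Q$,

$$\frac{\hat g_+(t)-\hat g_-(t)}\Delta=1-\int_0^{|t-\tau_n|/b}K+o_p(1).$$

By (K), $\hat\tau-\tau=o_p(b)$ and $\hat\Delta/\Delta\to_P1$. The law of large numbers gives $\hat\sigma\to_P\sigma$, so $\hat u/u\to_P1$. Since $u/b\to0$, the display also gives $\hat\tau^{(h)}-\tau=o_p(b)$.

Let $\tilde g_\pm$ be the smoothers with kernel $-K'/K(0)$, which has integral one. Almost everywhere,

$$D_w'(t)=\frac{K(0)}b\{w\tilde g_+(t)+(1-w)\tilde g_-(t)-\bar y(t)\}. \tag{6.1}$$

Put $\lambda=nb\Delta/(\sigma^2K(0))$ and $Z_{n,w}(s)=\lambda\{D_w(\tau_n+us)-D_w(\tau_n)\}$. Use (6.1) for the contributions of $\bar f$ and $\bar\varepsilon$, and compute that of the step directly. Uniformly for $|us|\le3b$ and $w\in[\frac14,\frac34]$, this gives

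$$Z_{n,w}(s)=W_n(s)-\{\tfrac12|s|-(w-\tfrac12)s\}\,\omega(u|s|/b)+|s|\,o_p(1), \tag{6.2}$$

where

$$W_n(s)=-\frac{n\Delta}{\sigma^2}\int_{\tau_n}^{\tau_n+us}\bar\varepsilon,\qquad \omega(v)=\frac1{vK(0)}\int_0^vK.$$

The function $\omega$ is continuous and positive on $[0,3]$, with $\omega(0)=1$.

Since $nu\to\infty$, Donsker's theorem shows that $Z_{n,w}(s)$ converges weakly to $Z(s)+(w-\frac12)s$, locally uniformly in $(s,w)$. The Hájek–Rényi inequality gives, for $s_0\ge1$ and large $n$,

$$P\Big(\sup_{|s|\ge s_0}|W_n(s)/s|>\epsilon\Big)\le\frac C{\epsilon^2s_0}.$$

Hence there is $c_0>0$ with the following property. With probability arbitrarily close to one for large $s_0$ and $n$, we have $Z_{n,w}(s)\le-c_0|s|$ for all $w$ and all $s_0\le|s|\le3b/u$. This confines all the rescaled maximizers to a bounded interval. As $\hat\lambda/\lambda\to_P1$, it also makes the tails of the integrals in (2.3) uniformly negligible.

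The maximizers $\xi_0$ and $\xi_h$ are almost surely unique, because a continuous Gaussian process on $\mathbb R$ with nondegenerate increments has at most one maximizer [Kim and Pollard (1990), Lemma 2.6]. The convex function $M$ is differentiable outside a countable subset of $(-\frac12,\frac12)$. Where it is differentiable, $M'(c)$ is the unique maximizer of $Z(s)+cs$. The mean of the density proportional to $e^{Z(s)+cs}$ is $(\log J)'(c)$. The four limits now follow from the continuous mapping theorem, with bounded convergence for the integrals over $w$. $\square$

**Proof of Theorem 3.2.** (a) By Theorem 3.1 and symmetry, $R(h)\le2P(\xi_h\ge h)$. Put $d=2h$. We may assume $d\ge6$. For $\delta\ge0$ define

$$\psi_\delta=\int_0^11_{[\delta v,\delta v+d]}\,dv,$$

$$X(\delta)=\int_0^1\{Z(\delta v+d)-Z(\delta v)\}\,dv=\int\psi_\delta\,dW-\frac d2.$$

The criterion defining $\xi_h$ increases by $\delta X(\delta)$ between $h$ and $h+\delta$, and its derivative at $h$ is $X(0)$. Thus $\xi_h\ge h$ implies $X(\delta)\ge0$ for some $\delta\ge0$.

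Suppose first that this happens for some $\delta\ge2d$. Then $\int_\delta^{\delta+d}Z\ge\int_0^dZ$, and so $\sup_{s\ge2d}Z(s)\ge\bar Z$, where $\bar Z=d^{-1}\int_0^dZ$. The variable $\sup_{s\ge2d}Z(s)-Z(2d)$ is standard exponential. It is independent of $Z(2d)-\bar Z\sim\mathscr N(-3d/4,4d/3)$. The exponential Markov inequality with parameter $\frac12$ bounds the probability of this case by $2e^{-5d/24}$.

For the remaining $\delta$, note that $v_\delta=\|\psi_\delta\|_2^2$ is the mean of $(d-\delta|v-v'|)_+$ over $(v,v')\in[0,1]^2$. Consequently,

$$d/3\le v_\delta\le d-\delta/6,\qquad 0\le\delta\le2d.$$

Also $0\le\psi_\delta\le1$ and

$$\|\psi_\delta-\psi_{\delta'}\|_2^2\le\|\psi_\delta-\psi_{\delta'}\|_1\le|\delta-\delta'|.$$

Fix an integer $0\le j\le2d$ and put $G=\int\psi_j\,dW$. For $\delta\in[j,j+1]$, write $\int\psi_\delta\,dW=\gamma_\delta G+\eta_\delta$, with the process $\eta$ independent of $G$. Then

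$$|\gamma_\delta-1|\le3/d,\qquad \eta_j=0,\qquad E(\eta_\delta-\eta_{\delta'})^2\le|\delta-\delta'|.$$

By the Sudakov–Fernique and Borell inequalities, $\eta^*=\sup_{[j,j+1]}\eta_\delta$ satisfies $P(\eta^*>1+r)\le e^{-r^2/2}$.

If $X(\delta)\ge0$ for some $\delta\in[j,j+1]$, then either $\eta^*\ge d/2$ or $G\ge d/2-\eta^*-3/2$. The density of $G$ at $d/2+z$ is at most $(2\pi v_j)^{-1/2}\exp\{-d^2/(8v_j)-zd/(2v_j)\}$. Therefore, for $r\ge0$,

$$P(G\ge d/2-r)\le Cd^{-1/2}e^{-d/8-j/48}e^{3r/2}.$$

Integrating over $\eta^*$ and summing over $j$, we obtain

$$P(\xi_h\ge h)\le Cd^{-1/2}e^{-d/8}+(2d+1)e^{-(d/2-1)^2/2}+2e^{-5d/24}.$$

This proves (a).

(b) Take two locations in $n^{-1}\mathbb Z\cap Q_0$ at distance $(d'+o(1))u$, where $d'>2h$. The squared distance between the mean vectors, divided by $\sigma^2$, tends to $d'$. The two error probabilities of any test therefore sum to at least $2\Phi(-\sqrt{d'}/2)+o(1)$. Apply this to the test that chooses the location nearer to $T_n$, and let $d'\downarrow2h$. $\square$

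**Proof of Theorem 3.3(a).** For $i=1,3$, put $S_i(T)=\sup_{0\le s\le T}\{W(s)-is/4\}$ and $S_i=S_i(\infty)$. Primes denote the independent copies formed from $W(-s)$. Then

$$M(\tfrac14)=S_1\vee S_3',\qquad M(-\tfrac14)=S_3\vee S_1',\qquad P(S_1>z)=e^{-z/2}\quad(z\ge0).$$

Since $S_3'\le S_1'$, the event $\bar\xi\ge x>0$ implies

$$S_1\ge x/2+(S_3\vee S_1'). \tag{6.3}$$

Dropping $S_3$ gives $P(\bar\xi\ge x)\le e^{-x/4}Ee^{-S_1'/2}=\frac12e^{-x/4}$. The first claim follows by symmetry and Theorem 3.1.

Fix $T$ and let $x>T$. As $S_1(T)\le S_3(T)+T/2$, (6.3) implies

$$W(T)-T/4+\tilde S_1\ge x/2+(S_3(T)\vee S_1'),$$

where $\tilde S_1$ is the independent copy of $S_1$ formed after time $T$. Hence

$$e^{x/4}P(\bar\xi\ge x)\le E\big[e^{W(T)/2-T/8}e^{-(S_3(T)\vee S_1')/2}\big]=Ee^{-(S_1(T)\vee S_1')/2},$$

by the Cameron–Martin formula. As $T\to\infty$, the right side tends to the mean of the minimum of two independent uniform variables, which is $\frac13$. $\square$

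**Proof of Theorem 3.3(b).** Put $I_i(T)=\int_0^Te^{W(s)-is/4}ds$, with the same conventions. Dufresne (1990) showed that $\int_0^\infty e^{W(s)-\mu s}ds$ has the law of $2/\Gamma_{2\mu}$, where $\Gamma_{2\mu}$ is a standard gamma variable with shape $2\mu>0$. Thus $I_1$ has the law of $4/\zeta^2$, with $\zeta$ standard normal. This law is stable of index $\frac12$, so $I_1+I_1'$ has the law of $16/\zeta^2$. It follows that

$$P(I_1\ge z)\le\Big(\frac8{\pi z}\Big)^{1/2},\qquad E(I_1+I_1')^{-1/2}=(8\pi)^{-1/2}. \tag{6.4}$$

The event $\xi^*\ge x$ means that $I_1+I_3'\ge e^{x/2}(I_3+I_1')$. We have $I_1(T)+I_3'\le e^{T/2}(I_3(T)+I_1')$, so for $x>T$ this event implies

$$e^{W(T)-T/4}\tilde I_1\ge(e^{x/2}-e^{T/2})(I_3(T)+I_1').$$

By (6.4) and the same change of measure,

$$\limsup_{x\to\infty}e^{x/4}P(\xi^*\ge x)\le(8/\pi)^{1/2}E(I_1(T)+I_1')^{-1/2}.$$

The right side tends to $1/\pi$ as $T\to\infty$. Symmetry completes the proof. $\square$

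The lower bounds require more than one pair of hypotheses. The following lemma adds up the contributions of all pairs.

Consider $N+1$ consecutive locations $\tau=(k_*+k)/n$, $0\le k\le N$, in $Q_0$, where $k_*$ is an integer. Only $N$ observations have laws depending on $k$. After subtracting $f$ and relabeling, their joint density is

$$L_k=\prod_{i\le k}p(y_i)\prod_{k<i\le N}q(y_i),$$

with $p$, $q$ and $\rho>0$ as in Section 4. The other observations amount to independent randomization. For $j<k$, let $P_{jk}$ have density $\rho^{-(k-j)}\sqrt{L_jL_k}$. Under $P_{jk}$ the observations are independent, with densities $p$ for $i\le j$, $r=\sqrt{pq}/\rho$ for $j<i\le k$, and $q$ for $i>k$.

**Lemma 6.1.** *For $c>0$, put*

$$U_k=\sum_{i=0}^N\frac{L_i}{L_k}e^{c(i-k)},\qquad V_j=\sum_{i=0}^N\frac{L_i}{L_j}e^{-c(i-j)}.$$

*Every possibly randomized estimator $T$ of $k$ satisfies*

$$\sum_{k=0}^NE_k\cosh(c(T-k))\ge\sum_{j<k}(\rho e^{c/2})^{k-j}E_{jk}(U_kV_j)^{-1/2}.$$

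**Proof.** Let $A_\pm=\sum_kL_ke^{\pm ck}$. Wherever these are positive,

$$\sum_kL_k\cosh(c(T-k))=\frac{e^{cT}A_-+e^{-cT}A_+}2\ge\sqrt{A_+A_-}=\sum_{j,k}\frac{L_jL_ke^{c(k-j)}}{\sqrt{A_+A_-}}.$$

Each nonzero term on the right equals $\sqrt{L_jL_k}\,e^{c(k-j)/2}(U_kV_j)^{-1/2}$. Keep the terms with $j<k$ and integrate. $\square$

We apply the lemma to $T=nT_n-k_*$, truncated to $[0,N]$. Truncation does not increase $|T-k|$.

**Proof of Theorem 3.3(c).** Let $\delta=\Delta^2/\sigma^2$, so that $\rho=e^{-\delta/8}$. Fix $L>0$ and $\frac18<c<\frac14$. Apply Lemma 6.1 with $N=\lfloor L/\delta\rfloor$ and with $c\delta$ in place of $c$, and divide by $N+1$. Since $\delta|T-k|\le L$, the upper limit of the left side is at most

$$B(c)=1+\int_0^\infty c\sinh(cx)R(x)\,dx.$$

For $z>0$, let $Y_z(s)=W(s)-\frac12\operatorname{dist}(s,[0,z])$, and define

$$\mathcal U=\int_{\mathbb R}e^{Y_z(s)-Y_z(z)+c(s-z)}ds,\qquad \mathcal V=\int_{\mathbb R}e^{Y_z(s)-cs}ds,\qquad \Psi(c,z)=E(\mathcal U\mathcal V)^{-1/2}.$$

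Under $P_{jk}$, the sequence $\log(L_i/L_j)$ has the law of $Y_z((i-j)\delta)$ with $z=(k-j)\delta$. Hence $\delta U_k$ and $\delta V_j$ are Riemann sums for $\mathcal U$ and $\mathcal V$, restricted to an interval of length $L$. The restriction only decreases the integrals, so Fatou's lemma gives

$$B(c)\ge\int_0^L\Big(1-\frac zL\Big)e^{-(1/4-c)z/2}\Psi(c,z)\,dz.$$

Letting $L\to\infty$,

$$B(c)\ge\int_0^\infty e^{-(1/4-c)z/2}\Psi(c,z)\,dz. \tag{6.5}$$

Now let $c\uparrow\frac14$ and $z\to\infty$ in any manner. The part of $\mathcal V$ over $s>z/2$ is at most $\int_{z/2}^\infty e^{W(s)-s/8}ds$, which tends to zero. The part over $s<z/2$ tends to $I_1+I_1'$. By reflection about $z/2$, the same statements hold in distribution for $\mathcal U$, with the two half-lines exchanged. The two main parts depend on increments of $W$ over disjoint sets and are independent. By Fatou's lemma and (6.4),

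$$\liminf\Psi(c,z)\ge\{E(I_1+I_1')^{-1/2}\}^2=\frac1{8\pi}.$$

With (6.5), this yields

$$\liminf_{c\uparrow1/4}(\tfrac14-c)B(c)\ge\frac1{4\pi}.$$

On the other hand, the definition of $B$ gives

$$\limsup_{c\uparrow1/4}(\tfrac14-c)B(c)\le\frac18\limsup_{x\to\infty}e^{x/4}R(x).$$

The last two inequalities prove the claim. $\square$

## 7. Auxiliary results and proofs for Section 4

**Lemma 7.1.** *Let $H$ be a function on a finite set of integers containing $k_0$. For $c>0$, put*

$$T=\frac1{2c}\Big[\max_k\{H(k)+ck\}-\max_k\{H(k)-ck\}\Big].$$

*Then*

$$2c|T-k_0|\le\max_k\{H(k)-H(k_0)+c|k-k_0|\}.$$

**Proof.** By translation we may assume $k_0=0$ and $H(0)=0$. Both maxima defining $T$ then lie between $0$ and $\max_k\{H(k)+c|k|\}$. $\square$

We combine this with Ville's inequality, which states that a nonnegative supermartingale starting at one exceeds $e^z$ with probability at most $e^{-z}$. The use of the square root of a likelihood ratio is classical in testing; compare Le Cam (1973).

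**Proof of Theorem 4.1.** All bounds below are uniform in $\tau\in Q_0$. Put $y_i^0=y_i-f(t_i)+f(\tau)$. These variables have a common law $P_-$ for $i\le k_0$ and a common law $P_+$ for $i>k_0$. Define

$$p_j=\int\kappa_j\,dP_-,\qquad q_j=\int\kappa_j\,dP_+,$$

$$\rho_n=e^{-\beta_n}=\sum_j\sqrt{p_jq_j},\qquad \phi_n=\frac12\sum_j\kappa_j\log\frac{p_j}{q_j}.$$

Since $\sum_j\kappa_j=1$, Jensen's inequality gives

$$\int e^{\phi_n}dP_+\le\rho_n,\qquad \int e^{-\phi_n}dP_-\le\rho_n. \tag{7.1}$$

The affinity of two laws $P,P'$ is the infimum of $\frac12(\int e^{\phi}dP+\int e^{-\phi}dP')$ over bounded continuous $\phi$. It is therefore upper semicontinuous under weak convergence. Along any sequence with $\tau\to\tau_\infty$, the laws $\sum_jp_j\delta_{j/m}$ and $\sum_jq_j\delta_{j/m}$ converge weakly to those of $f(\tau_\infty)+\varepsilon_1$ and $f(\tau_\infty)+\Delta+\varepsilon_1$. Compactness of $Q_0$ gives

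$$\limsup_n\sup_\tau\rho_n\le\rho<1. \tag{7.2}$$

Let $\mathcal E$ be the event that, for every $j$, every average of $\ell$ consecutive values $\kappa_j(y_i)$ is within $m^{-5}$ of its mean. By Hoeffding's inequality, for large $n$,

$$P(\mathcal E^c)\le2n(2m^2+1)e^{-2\ell m^{-10}}\le\exp(-n^\gamma/\log^{11}n).$$

On $\mathcal E$, the first-step criterion is $O(m^{-3}+m\ell/n)$ whenever $|k-k_0|\ge\ell$. At $k_0$ it equals

$$\sum_j|p_j-q_j|+o(1)\ge2(1-\rho_n)+o(1).$$

By (7.2), $|\tilde k-k_0|<\ell$ for large $n$. The windows defining $\hat p_j$ and $\hat q_j$ then lie on the correct sides of $k_0$, within distance $3\ell$. Hence $|\hat p_j-p_j|$ and $|\hat q_j-q_j|$ are at most $2m^{-5}$.

By (4.1), the corresponding logarithms differ by $O(m^{-2})$, and $\phi_n$ has Lipschitz constant $O(m\log m)$. Thus, on $\mathcal E$ and for $|i-k_0|\le2\ell$,

$$\hat\phi(y_i)=\phi_n(y_i^0)+O(m^{-2}),\qquad \hat c=\beta_n-m^{-1}+O(m^{-2}).$$

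For large $n$ it follows that $\hat c\ge\beta_n-2/m$ and

$$\pm\hat\phi(y_i)+\hat c\le\pm\phi_n(y_i^0)+\beta_n.$$

Lemma 7.1 now shows that, on $\mathcal E$, the quantity $2\hat c|n\check\tau-k_0|$ is at most the larger of

$$\max_{k\ge k_0}\sum_{k_0<i\le k}\{\phi_n(y_i^0)+\beta_n\}\qquad\text{and}\qquad\max_{k\le k_0}\sum_{k<i\le k_0}\{-\phi_n(y_i^0)+\beta_n\}.$$

These sums contain no estimated quantities. By (7.1), their exponentials are supermartingales as $k$ moves away from $k_0$. Therefore

$$P\big(2\hat c|n\check\tau-k_0|>z,\ \mathcal E\big)\le2e^{-z},\qquad z\ge0.$$

Recall that $|k_0-n\tau|\le\frac12$. Taking $z=2(\beta_n-2/m)x$ gives (4.3), with $r_n=\max\{\rho,e^{2/m}\sup_\tau\rho_n\}$. Taking $z=\log(2/\alpha)$ gives the coverage statement. $\square$

**Proof of Theorem 4.2.** Use the notation of Lemma 6.1, with $c=2\beta=-2\log\rho$, so that $\rho e^{c/2}=1$. Suppose first that $r$ differs from both $p$ and $q$. Then

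$$\theta=\max\Big\{\int\sqrt{rp},\ \int\sqrt{rq}\Big\}<1.$$

Under $P_{jk}$, the $i$th term of $U_k$ is a product of $|i-k|$ independent factors, each of one of three kinds:

- A factor $p/(\rho^2q)$ is evaluated at an observation with density $q$. Its fourth root has mean $\int\sqrt{rq}$.
- A factor $\rho^2q/p$ is evaluated at an observation with density $r$. Its fourth root also has mean $\int\sqrt{rq}$.
- A factor $\rho^2q/p$ is evaluated at an observation with density $p$. Its fourth root has mean $\rho\int\sqrt{rp}$.

Subadditivity of the fourth root gives

$$E_{jk}U_k^{1/4}\le\sum_i\theta^{|i-k|}\le\frac2{1-\theta}.$$

The same bound holds for $V_j$ by symmetry. By the inequalities of Jensen and Cauchy–Schwarz,

$$E_{jk}(U_kV_j)^{-1/2}\ge\{E_{jk}(U_kV_j)^{1/8}\}^{-4}\ge\frac{(1-\theta)^4}{16}.$$

There are $N(N+1)/2$ pairs $j<k$. Divide the inequality of Lemma 6.1 by $N+1$ and let $n\to\infty$ with $N$ fixed. Since $|T-k|\le N$, we get

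$$\frac{N(1-\theta)^4}{32}\le1+\int_0^Nc\sinh(cx)R(x)\,dx\le1+\beta\int_0^N\rho^{-2x}R(x)\,dx.$$

Letting $N\to\infty$ shows that

$$\limsup_{x\to\infty}\rho^{-2x}R(x)\ge\frac{(1-\theta)^4}{32\beta}>0.$$

Suppose next that $r=q$; the case $r=p$ is symmetric. Then $p\ge\rho^2q$, so $L_N\ge\rho^{2N}L_0$. The claim is trivial unless $R(x_0)<\frac12$ for some $x_0$. In that case, for each $N>x_0+1$ and large $n$,

$$P_N(T\le x_0)\ge\rho^{2N}P_0(T\le x_0)\ge\tfrac12\rho^{2N}.$$

Thus $R(N-x_0-1)\ge\frac12\rho^{2N}$, which proves the claim. $\square$

**Proof of Corollary 4.1.** It suffices to show that $\rho\le\sigma/s$, where $s^2=\sigma^2+\Delta^2/4$. This is a special case of an inequality of Nishiyama (2020), and it has a short direct proof. Let $z(y)=\Delta(y-\Delta/2)/(2\sigma s)$, and define $\phi$ by $e^{\pm\phi}=\sqrt{1+z^2}\pm z$. By the arithmetic–geometric mean inequality and Jensen's inequality,

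$$\rho\le\frac12\int(e^{\phi}p+e^{-\phi}q)\le\Big(1+\frac{\Delta^2}{4\sigma^2}\Big)^{1/2}-\frac{\Delta^2}{4\sigma s}=\frac\sigma s.\qquad\square$$
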